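# Minimax Estimators of a Covariance Matrix That Recover the Degrees of Freedom of a Low-Rank Mean

Claude

*Autonomous unpublished manuscript*

**Summary**

Consider a normal MANOVA model with dimension $p$, $n\ge p$ error degrees of freedom and $k$ unknown mean vectors. Hara used the observed means to dominate the Stein–Dey–Srinivasan minimax estimator of the covariance matrix under Stein's loss. The class he proposed for general $k$ can save at most $1/n$ in risk, whereas the minimax risk $\rho(n)$ has order $p^2/n$. For $\min(p,k)\ge5$ we give dominating estimators in closed form. Suppose that $p\to\infty$, $p=o(\min(n,k))$, and the mean matrix has rank at most a preassigned $r=o(p)$. Then one of these estimators saves at least $(1-o(1))\{\rho(n)-\rho(n+k)\}$ at every covariance matrix, which is the largest possible uniform saving. We then remove the restriction on $n$ and $k$. For each $\eta>0$, all sufficiently large $p$, and all $n\ge p$ and $k\ge1$, we construct a dominating estimator whose risk is at most $\rho(n+k)+\eta\rho(n)$ when the mean has rank at most $c(\eta)p$. In all these results the dominance holds on the whole parameter space. The order-preserving estimators of Sheena and Takemura are also improved, for every $k$.

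*Key words and phrases:* Low-rank mean, majorization, MANOVA, minimax estimation, Stein's loss, unbiased risk estimate, Wishart matrix.

*AMS subject classifications:* primary 62H12; secondary 62C20.

## 1 Introduction

We observe independent matrices

$$X:\ p\times k\sim \mathrm N(M,\Sigma\otimes I_k),\qquad S:\ p\times p\sim \mathrm W_p(n,\Sigma)\quad(n\ge p\ge2), \tag{1}$$

so that the columns of $X-M$ are independent $\mathrm N_p(0,\Sigma)$ vectors. Both $M$ and $\Sigma$ are unknown. An estimator $\delta$ of $\Sigma$ is judged by its risk $R(\delta)=\mathrm E\,L(\delta)$ under Stein's loss

$$L(\delta)=\operatorname{tr}\delta\Sigma^{-1}-\log|\delta\Sigma^{-1}|-p .$$

Put $a_i=n+p+1-2i$. Write $S=TT'=H\operatorname{diag}(\lambda_i)H'$, with $T$ lower triangular, $H$ orthogonal and $\lambda_1\ge\dots\ge\lambda_p$. The estimator $\delta^{JS}=T\operatorname{diag}(1/a_i)T'$ of James and Stein [9] is minimax. Its constant risk is $\rho(n)$, where

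$$\rho(N)=\sum_{i=1}^p\{\log(N+p+1-2i)-\mathrm E\log\chi^2_{N-i+1}\}.$$

It is dominated by Takemura's orthogonal average of it [16], and by the estimator

$$\delta^{DS}=H\operatorname{diag}(\lambda_i/a_i)H'$$

of Stein and of Dey and Srinivasan [4]. Sheena and Takemura [12] improved $\delta^{DS}$ by restoring the order of its eigenvalues. None of these estimators uses $X$.

The use of $X$ goes back to Stein [14] for $p=1$ and to Sinha and Ghosh [13] for the model (1). Hara [8], whose work is closest to ours, used $X$ to dominate $\delta^{DS}$. Let $f_1\ge\dots\ge f_p$ be the eigenvalues of $S^{-1}XX'$ and $\bar f$ their mean. Hara's explicit estimators are

$$\delta^{TR1}=\min\Big\{1,\frac{a_1(1+\bar f)}{n+k}\Big\}\delta^{DS}\quad(k\ge p),\qquad 
\delta^{TR2}=\delta^{DS}-vS,\quad v=\frac1{a_1}\Big(1-\frac{n(1+\bar f)}{n+k}\Big)_+ . \tag{2}$$

He also improved the Sheena–Takemura estimators when $k\ge p$. Later Kubokawa and Srivastava [10] dominated $\delta^{JS}$ by a truncation based on $X$ and gave further scale equivariant minimax estimators. Tsukuma and Kubokawa [17] extended truncation to all orderings of $p,n,k$. Yuasa and Kubokawa [18] found generalized Bayes estimators dominating $S/n$ when $p>k$.

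Hara reported that his gains were small and need not grow with $k$. We know of no later result that determines how much can be gained by an estimator dominating $\delta^{DS}$. There is an evident limit. When $M=0$, the matrix $S+XX'\sim\mathrm W_p(n+k,\Sigma)$ is sufficient, so by [9] every estimator satisfies

$$\sup_\Sigma R(\delta)\ge\rho(n+k)\qquad\text{at }M=0. \tag{3}$$

Hence no saving over a minimax estimator that is uniform in $\Sigma$ at $M=0$ can exceed $\rho(n)-\rho(n+k)$.

The purpose of this paper is to reach this limit for large $p$, up to an arbitrarily small fraction of $\rho(n)$, while dominating $\delta^{DS}$ at every $(M,\Sigma)$. The limit is reached for all $M$ whose rank is a sufficiently small fraction of $p$, however large $M$ is.

In Section 2 we derive, for $\min(p,k)\ge5$, a matrix-valued correction that improves $\delta^{DS}$, $\delta^{JS}$ and the estimators (2). In Section 3 we treat the order-preserving estimators and remove the condition $k\ge p$. Section 4 evaluates the savings and contains the main result, Theorem 4.3.

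Several ingredients are borrowed. Corrections built from logarithms of eigenvalues are due to Dey and Srinivasan [4], and Loh [11] developed the risk calculus for two Wishart matrices. Shrinking towards a possibly biased second estimate is the idea of Green and Strawderman [5]. Truncating a shrinkage direction at an order statistic is due to Stein [15]. Bellec and Zhang [1] analyzed selection by unbiased risk estimates through a second order Stein formula.

## 2 A Class of Minimax Estimators with Matrix Shrinkage

For symmetric $Y$ let $\|Y\|_S=\|S^{-1/2}YS^{-1/2}\|_F$. This is the usual Riemannian metric on positive definite matrices. Its distance $d(S,V)$ is the Euclidean norm of the vector of logarithms of the eigenvalues of $S^{-1}V$, and its geodesics lie below the corresponding line segments in the Loewner order [2].

Call a symmetric matrix function $G(S)$ *$J$-regular* if it is locally Lipschitz and

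$$-JS\le G(S)\le JS,\qquad \|dG[Y]\|_S\le J\|Y\|_S\quad\text{for almost all }S\text{ and all }Y.$$

If $G$ also depends on $X$, we require this for almost all $X$ with one constant $J$. For a continuous $G$ it suffices to check these properties off a proper algebraic set, because almost every segment meets such a set in finitely many points. Define

$$\mathcal DG=(n-p-1)\operatorname{tr}S^{-1}G+2\sum_{i\le j}\frac{\partial G_{ij}}{\partial S_{ij}},\qquad \operatorname{err}(G)=\operatorname{tr}G\Sigma^{-1}-\mathcal DG .$$

The sum is the trace of the linear map $dG$ on symmetric matrices. Part (i) of the next lemma is the Stein–Haff identity [6]. Part (ii) will be needed in Section 4.

**Lemma 2.1** *Let $G$ be $J$-regular.*

*(i) $\mathrm E\operatorname{err}(G)=0$.*

*(ii) Suppose $\chi(S,X)\in[0,1]$ and $|\chi(S,X)-\chi(V,X)|\le2d(S,V)$. Then, for an absolute constant $C$,*
$$\mathrm E[\chi^2\operatorname{err}(G)^2]\le CJ^2np\,\mathrm P(\chi>0).$$

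(Proof) Condition on $X$. Write $S=ZZ'$, where $Z$ has $n$ independent $\mathrm N_p(0,\Sigma)$ columns. The vector field $A(Z)=GS^{-1}Z$ has derivative

$$\mathcal J[U]=dG[Y]S^{-1}Z-GS^{-1}YS^{-1}Z+GS^{-1}U,\qquad Y=UZ'+ZU'.$$

The three terms have traces $2\operatorname{tr}(dG)$, $-(p+1)\operatorname{tr}S^{-1}G$ and $n\operatorname{tr}S^{-1}G$. Thus $\operatorname{div}A=\mathcal DG$. In the norm $\|S^{-1/2}U\|_F$ the operator $\mathcal J$ has norm at most $5J$.

For a standard normal vector $\xi$ and a Lipschitz field $b$, the variable $\xi'b-\operatorname{div}b$ has mean zero and second moment $\mathrm E[|b|^2+\operatorname{tr}\{(\nabla b)^2\}]$ [1, Theorem 2.1]. If $G$ has compact support in the positive definite cone, we apply this with $\xi=\Sigma^{-1/2}Z$ and $b=\Sigma^{-1/2}A$. We obtain (i) and

$$\mathrm E\operatorname{err}(G)^2=\mathrm E[\operatorname{tr}GS^{-1}G\Sigma^{-1}+\operatorname{tr}\mathcal J^2]. \tag{4}$$

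In general, multiply $G$ by $\min\{1,(2-d(S,\Sigma)/l)_+\}$ and let $l\to\infty$. Dominated convergence gives (i) and (4).

For (ii), apply (4) to the regular function $\chi G$. The derivative of $\chi A$ is $\chi\mathcal J$ plus a rank one operator of norm at most $4J\sqrt p$. It therefore has Hilbert–Schmidt norm at most $9J\sqrt{np}$, and it vanishes almost everywhere on $\{\chi=0\}$. Next, $GS^{-1}G\le J^2S$, and (i) applied to $\chi^2S$ gives

$$\mathrm E[\chi^2\operatorname{tr}S\Sigma^{-1}]\le(np+8\sqrt p)\,\mathrm P(\chi>0).$$

Finally, $\chi\operatorname{err}(G)=\operatorname{err}(\chi G)+2\,d\chi[G]$, where $|d\chi[G]|\le2J\sqrt p\,1\{\chi>0\}$ almost everywhere. These bounds prove (ii). □

Let $q=\min(p,k)\ge5$, and choose $Q$ so that

$$S=QQ',\qquad XX'=Q\operatorname{diag}(f_i)Q'.$$

Almost surely $f_1>\dots>f_q>0$. Put $x_i=\log f_i$ for $i\le q$. Fix integers $0\le r<s\le q$ with $m=s-r\ge5$. For $1\le i\le p$ define

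$$\tilde x_i=\begin{cases}x_{r+1},&i\le r,\\ x_i,&r<i\le s,\\ x_s,&i>s,\end{cases}\qquad\qquad z_i=\tilde x_i-\frac1p\sum_{j=1}^p\tilde x_j. \tag{5}$$

Let $\sum^*$ denote summation over $r<i<j\le s$, and set

$$w=\sum_{i=1}^pz_i^2,\qquad \nu=m-3+\sum\nolimits^*\frac{f_j}{f_i},\qquad \frac1t=a_1\Big(|z_p|+\frac1p+\frac{a_1w}{2\nu}\Big), \tag{6}$$

$$G=t\,Q\operatorname{diag}(z_i)Q',\qquad h=\nu t>0. \tag{7}$$

We study $\delta+\zeta G$, where $\zeta\in[0,1]$ is a nondecreasing function of $\bar f$. The estimator $\delta$ is assumed to have finite risk, and the eigenvalues $\kappa_1\ge\dots\ge\kappa_p$ of $\delta^{-1}S$ are assumed to satisfy

$$\sum_{i\le j}\kappa_i\le\sum_{i\le j}a_i\qquad(1\le j\le p), \tag{8}$$

$$\sum_{i=1}^p\kappa_i=np. \tag{9}$$

Both $\delta^{DS}$ and $\delta^{JS}$ qualify, since they have $\kappa_i=a_i$.

Suppose first that $\zeta$ is Lipschitz in $\log\bar f$. Put $g=\zeta t$, $\gamma_i=gz_i$ and $\Gamma=\operatorname{diag}(\gamma_i)$. Then $\gamma_1\ge\dots\ge\gamma_p$. Since $2\le\nu\le p^2$, the quantities $t$, $t|z|$ and $\nabla_x\log t$ are bounded. Hence $\gamma$ is bounded and Lipschitz in $x$.

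We begin with the trace term of the loss. By equivariance we may differentiate at $Q=I_p$. The matrix $\zeta GS^{-1}$ arises from $XX'S^{-1}$ by replacing each eigenvalue $f_i$ by $\gamma_i$. First order perturbation of the eigenvalues and eigenprojections gives

$$d(\zeta G)[Y]_{ii}=\gamma_iY_{ii}-\sum_{l\le q}\frac{\partial\gamma_i}{\partial x_l}Y_{ll},\qquad
d(\zeta G)[Y]_{ij}=\Big\{\gamma_j-\frac{f_j(\gamma_i-\gamma_j)}{f_i-f_j}\Big\}Y_{ij}\quad(i<j).$$

The fraction is read as zero when $f_j=0$, and it always lies in $[0,g]$. Also $\zeta G$ is continuous, because $\gamma_i=\gamma_j$ whenever $f_i=f_j$. Thus $\zeta G$ is regular.

Write $\partial_z=\sum_{i\le q}z_i\,\partial/\partial x_i$ and $u_{ij}=z_i-z_j$. We have $\sum_{i\le q}\partial z_i/\partial x_i=m-1$. Dropping the pairs outside $\sum^*$, we find

$$\mathcal D(\zeta G)\le\sum_{i=1}^pa_{p+1-i}\gamma_i-2g\Big(m-1+\sum\nolimits^*\frac{u_{ij}}{e^{u_{ij}}-1}\Big)-2\partial_zg. \tag{10}$$

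The map (5) is linear and reproduces $z$ when applied to $(z_1,\dots,z_q)$. Hence $\partial_zz_i=z_i$, and

$$\partial_zw=2w,\qquad\partial_z|z_p|=|z_p|,\qquad\partial_z\nu=-\mu,\quad\text{where }\mu=\sum\nolimits^*u_{ij}e^{-u_{ij}}.$$

It follows that $\partial_zt\ge-(2+\mu/\nu)t\ge-(2+\mu/2)t$. Chebyshev's sum inequality gives $\partial_z\bar f=p^{-1}\sum z_if_i\ge0$, so $\partial_z\zeta\ge0$. Moreover, for $u>0$,

$$\frac u{e^u-1}=e^{-u}\,\frac u2\Big(1+\coth\frac u2\Big)\ge e^{-u}\Big(1+\frac u2\Big).$$

When these bounds are inserted in (10), the terms in $\mu$ cancel, leaving

$$\mathcal D(\zeta G)\le\sum_{i=1}^pa_{p+1-i}\gamma_i-2\zeta h. \tag{11}$$

We turn to the determinant. The matrix $\Omega=Q'\delta^{-1}Q$ has eigenvalues $\kappa_i$. Summation by parts gives

$$\operatorname{tr}\Omega\Gamma-\sum_ia_{p+1-i}\gamma_i=\gamma_1(\operatorname{tr}\Omega-np)+\sum_{j=2}^p(\gamma_j-\gamma_{j-1})\sum_{i\ge j}(\Omega_{ii}-a_{p+1-i})\ge0. \tag{12}$$

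Indeed, the first term vanishes by (9). In each remaining term both factors are nonpositive, the second by (8) and Ky Fan's maximum principle. Thus (12) holds however the eigenvectors of $\delta$ are placed relative to $Q$.

The eigenvalues of $\Omega^{1/2}\Gamma\Omega^{1/2}$ are at least $-\beta$, where $\beta=a_1t|z_p|<1$. In particular $\delta+\zeta G$ is positive definite. The sum of their squares is at most $a_1^2g^2w$. For $u\ge-\beta$ we have $\log(1+u)\ge u-u^2/\{2(1-\beta)\}$, and (6) gives $1-\beta\ge a_1^2tw/(2\nu)$. Together with (12), this yields

$$\log|\delta+\zeta G|-\log|\delta|\ge\operatorname{tr}\Omega\Gamma-\frac{a_1^2g^2w}{2(1-\beta)}\ge\sum_ia_{p+1-i}\gamma_i-\zeta h. \tag{13}$$

Lemma 2.1(i), (11) and (13) show that the risk falls by at least $\mathrm E[\zeta h]$.

A general nondecreasing $\zeta$ is an almost sure limit of nondecreasing Lipschitz ones. The loss differences are bounded by a constant times $1+\operatorname{tr}S\Sigma^{-1}$, so the inequality passes to the limit. We have proved the following.

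**Theorem 2.1** *Let $\min(p,k)\ge5$, and let $\delta$ have finite risk and satisfy (8) and (9). For every nondecreasing $\zeta(\bar f)\in[0,1]$ and all $(M,\Sigma)$,*

$$R(\delta+\zeta G)\le R(\delta)-\mathrm E[\zeta h].$$

*In particular, $\delta^{DS}+G$ and $\delta^{JS}+G$ are minimax and have everywhere strictly smaller risk than $\delta^{DS}$ and $\delta^{JS}$, respectively.*

Both estimators (2) equal $\delta^{DS}$ on $\{\bar f>k/n\}$. Taking $\zeta$ to be the indicator of this event shows that they can be improved as well.

**Corollary 2.1** *If $\min(p,k)\ge5$, then $\delta^{TRj}+1\{\bar f>k/n\}G$ dominates $\delta^{TRj}$ for $j=1,2$.*

## 3 Improvement of other minimax estimators

The estimators of Sheena and Takemura [12] have the form $H\operatorname{diag}(\psi_i)H'$. For $\delta^{OS}$, the vector $\psi$ is the decreasing rearrangement of $y=(\lambda_i/a_i)$. For $\delta^{IR}$, it is the isotonic regression of $y$, that is, its Euclidean projection on the cone of nonincreasing vectors.

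We recall the standard properties of this projection. It is monotone and commutes with the addition of a constant. It replaces the entries in certain blocks of consecutive indices by their block mean. Within a block, every initial average of the original entries is at most the block mean, and every final average is at least the block mean.

The estimators $\delta^{OS}$ and $\delta^{IR}$ may violate (9), but they retain (8).

**Lemma 3.1** *The estimators $\delta^{OS}$, $\delta^{IR}$ and Takemura's estimator satisfy (8).*

(Proof) Suppose $i<j$ and $y_i<y_j$. Exchanging these entries replaces the pair $(\lambda_i/y_i,\lambda_j/y_j)$ by $(\lambda_i/y_j,\lambda_j/y_i)$. The product is unchanged and the maximum does not increase, so the sum does not increase either. Thus (8) survives each exchange needed to sort $y$, which proves it for $\delta^{OS}$.

For $\delta^{IR}$, consider a block with mean $\psi$. The numbers $\lambda_i/\psi$ are nonincreasing, and $\lambda_i/\psi-a_i=a_i(y_i/\psi-1)$. The initial sums of $y_i/\psi-1$ over the block are nonpositive. Since $a_i$ is positive and decreasing, summation by parts gives the same sign for the initial sums of $\lambda_i/\psi-a_i$. Combining the blocks, any sum of $j$ eigenvalues of $(\delta^{IR})^{-1}S$ is bounded by a sum of $j$ distinct $a_i$. This is (8).

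Takemura's estimator is an average of rotated versions of $\delta^{JS}$. The set of matrices $\delta$ satisfying (8) is convex, by the operator convexity of the inverse and Ky Fan's principle. □

Let $\delta$ satisfy (8), and take $v$ from (2). The function $-\log(1-v\kappa)$ is increasing and convex on $[0,a_1]$. The weak majorization (8) therefore gives

$$L(\delta-vS)-L(\delta)=-v\operatorname{tr}S\Sigma^{-1}-\sum_i\log(1-v\kappa_i)\le L(\delta^{TR2})-L(\delta^{DS}).$$

Hara [8, Corollary 2.2] proved that $\delta^{TR2}$ dominates $\delta^{DS}$ for all $k$ and $n\ge p$. Hence $\delta-vS$ dominates $\delta$.

To obtain a matrix-valued correction, replace the centering in (5) by

$$z_i=\tilde x_i-x_{r+1},$$

and denote the resulting quantities (7) by $G^\circ$ and $h^\circ$. The relations $\sum\partial z_i/\partial x_i=m-1$ and $\partial_zz_i=z_i$ still hold, so (11) holds with $\zeta=1$. Now $\gamma_1=0$, so (12) no longer requires (9). The proof of (13) is unchanged.

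**Theorem 3.1** *Let $\delta$ have finite risk and satisfy (8). Then $\delta-vS$ dominates $\delta$ for every $k\ge1$. If $\min(p,k)\ge5$, then also*

$$R(\delta+G^\circ)\le R(\delta)-\mathrm Eh^\circ<R(\delta)\qquad\text{for all }(M,\Sigma).$$

**Corollary 3.1** *The conclusions of Theorem 3.1 hold for $\delta^{OS}$, $\delta^{IR}$ and Takemura's estimator.*

## 4 Study of the Risk Reduction

We first record the size of the benchmark. Regard $\rho$ as a function of real $N\ge p$, and note that $\rho(\infty)=0$. The trigamma function at $u$ lies between $1/u$ and $1/u+1/u^2$. Hence, for $N>p$,

$$\frac{p(p-1)}{4N^2}\le-\rho'(N)\le\sum_{j=1}^p\frac{j+1}{(N-p+j)^2}\le\min\Big\{\frac{p(p+3)}{2(N-p)^2},\ 2\sqrt{\frac p{N-p}}\Big\}.$$

Integration gives, with an absolute constant $C$,

$$\frac{p^2}{8n}\le\rho(n)\le\frac{Cp^2}n,\qquad\rho(n)-\rho(n+k)\le C\rho(n)\sqrt{k/n}, \tag{14}$$

$$\rho(n)-\rho(n+k)\le\frac{1+3/p}{(1-p/n)^2}\cdot\frac{p^2k}{2n(n+k)}\qquad(n>p). \tag{15}$$

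Every estimator in Theorem 2.2 of [8] has the form $\delta^{DS}-bS$ with a scalar statistic $b\ge0$. For any such estimator,

$$L(\delta^{DS})-L(\delta^{DS}-bS)\le b(\operatorname{tr}S\Sigma^{-1}-np)-\frac{b^2pn^2}2\le\frac{(\operatorname{tr}S\Sigma^{-1}-np)^2}{2pn^2}.$$

Its saving is therefore at most $1/n\le8\rho(n)/p^2$.

To evaluate the new estimators, we use two bounds on the singular values $\sigma_1\ge\dots\ge\sigma_a$ of an $a\times b$ standard normal matrix, $2\le a\le b$:

$$\mathrm P\big(\sqrt b-2\sqrt a\le\sigma_a\le\sigma_1\le\sqrt b+2\sqrt a\big)\ge1-2e^{-a/2}, \tag{16}$$

$$\mathrm P\Big(\sigma_i\le\frac{b-i+1}{eu\sqrt b}\Big)\le u^{-(b-i+1)}\qquad(u\ge1,\ 2\le i\le a). \tag{17}$$

The first is [3, Theorem II.13]. The second is the Chen–Dongarra bound [7, Proposition A.3], applied to the first $i$ rows. Below, $C$ and $c$ denote positive constants that may change from line to line.

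**Theorem 4.1** *Let $k\ge p$, $s=p$ and $0\le r\le p-5$, and put $\epsilon=\sqrt{p/n+p/k}+(r+1)/p$. There is an absolute constant $C$ such that, for all $\Sigma$ and all $M$ of rank at most $r$,*

$$R(\delta^{DS})-R(\delta^{DS}+G)\ge(1-C\epsilon)\{\rho(n)-\rho(n+k)\}.$$

(Proof) By Theorem 2.1 it suffices to bound $\mathrm Eh$, and we may suppose that $\epsilon$ is small. The $f_i$ are invariant under linear changes of coordinates and under rotation of the columns of $X$. We may thus take $\Sigma=I_p$ and assume that the last $k'=k-r$ columns of $M$ vanish. Let $B\sim\mathrm W_p(k',I_p)$ be formed from the last $k'$ columns of $X$.

Let $f_i^0$ be the ordered eigenvalues of $S^{-1}B$, and put $y_i=\log(nf^0_i/k')$. Since $XX'-B$ is nonnegative definite of rank at most $r$, we have $f_i\ge f_i^0$ and $f_{i+r}\le f_i^0$. Each $\tilde x_i-\log(k'/n)$ therefore lies in $[y_p,y_1]$. Treating positive and negative parts separately, we also get

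$$w\le\sum_i\{\tilde x_i-\log(k'/n)\}^2\le|y|^2+r\max_iy_i^2.$$

By (16), there is an event $\mathcal E$ of probability at least $1-4e^{-p/2}$ on which $S/n-I_p$ and $B/k'-I_p$ have operator norms at most $C\sqrt{p/n+p/k}$. On $\mathcal E$,

$$\max_i|y_i|\le C\sqrt{p/n+p/k},\qquad|y|\le(1+C\epsilon)\|B/k'-S/n\|_F.$$

Since $\mathrm E\|B/k'-S/n\|_F^2=p(p+1)(1/n+1/k')$, it follows that

$$\mathrm E[w\mid\mathcal E]\le(1+C\epsilon)p^2(1/n+1/k).$$

On $\mathcal E$ we also have $\nu\ge(1-C\epsilon)p^2/2$ and $|z_p|+1/p\le C\epsilon$. Jensen's inequality now gives

$$\mathrm Eh\ge\frac{(1-C\epsilon)\,p^2\,\mathrm P(\mathcal E)}{2n\{C\epsilon+n\,\mathrm E[w\mid\mathcal E]/p^2\}}\ge(1-C\epsilon)\frac{p^2k}{2n(n+k)}.$$

The result follows from (15). □

When $p$ is comparable with $n$ or $k$, we use only the middle eigenvalues. Set

$$\ell=\lfloor q/5\rfloor,\qquad r=2\ell,\qquad s=3\ell,\qquad\Delta=x_{r+1}-x_s. \tag{18}$$

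Fix $K\ge1$. From here through Proposition 4.1, constants may depend on $K$.

**Lemma 4.1** *There are constants $D,c>0$ with the following property. For all sufficiently large $p$, all $n\ge p$, $k\ge p/K$, all $\Sigma$ and all $M$ of rank at most $\ell$,*

$$\mathrm P\big(\Delta>D\sqrt{p/n+p/k}\big)\le e^{-cp}.$$

(Proof) Take $\Sigma=I_p$ and $S=ZZ'$ as in Lemma 2.1. Weyl's inequalities give

$$\frac{\sigma_{4\ell}(X-M)^2}{\sigma_1(Z)^2}\le f_{3\ell}\le f_{2\ell+1}\le\frac{\sigma_1(X-M)^2}{\sigma_{p-\ell}(Z)^2}.$$

If $p/n+p/k\le1/16$, the assertion follows from (16).

Otherwise it suffices to show $\Delta\le C$. Use (16) for the two largest singular values, and (17) with $u=2$ for the other two. In both uses of (17) we have $i\le a-\ell$, so $b-i+1\ge\ell b/a\ge cb$. Thus, outside an event of probability at most $e^{-cp}$, all four singular values lie between constant multiples of the corresponding $\sqrt b$. This bounds $\Delta$. □

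For either centering of $z$ we have $|z_p|\le\Delta$, $w\le p\Delta^2$ and $\nu\ge\ell(\ell-1)e^{-\Delta}/2$. Consequently, for $k\ge p/K$, large $p$ and any fixed $D'$,

$$\min(h,h^\circ)\ge c(K,D')\,\frac{p^2k}{n(n+k)}\qquad\text{on }\big\{\Delta\le D'\sqrt{p/n+p/k}\big\}. \tag{19}$$

We compare this with (15) when $n\ge2p$. When $n<2p$, the ratio $k/(n+k)$ is bounded below and we use (14). Theorem 3.1 and Lemma 4.1 then give a saving of the optimal order.

**Theorem 4.2** *For each $K\ge1$ there are $p_0$ and $c>0$ with the following property. Let $p\ge p_0$, $n\ge p$ and $k\ge p/K$, and use (18). If $\delta$ has finite risk and satisfies (8), in particular if $\delta=\delta^{OS}$ or $\delta^{IR}$, then*

$$R(\delta)-R(\delta+G^\circ)\ge c\{\rho(n)-\rho(n+k)\}$$

*for all $\Sigma$ and all $M$ of rank at most $\lfloor\min(p,k)/5\rfloor$.*

It remains to reach the bound (3) when $p,n,k$ are comparable. We shall select between a pooled and an unpooled estimator, and pay for the selection error with a small part of the saving in Theorem 2.1. This requires a regular version of $\delta^{DS}$.

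Let $V=H\operatorname{diag}(\lambda_i)H'$ be any positive definite matrix, with $\lambda_1\ge\dots\ge\lambda_p$. For $N\ge p$ and $0\le\theta<1$, let $\xi$ be the isotonic regression of

$$y_i=\log\lambda_i-\log\max(N+p+1-2i,\ \theta N),$$

and define $\delta_{N,\theta}(V)=H\operatorname{diag}(e^{\xi_i})H'$. Write $R_N^{DS}(\Sigma)$ for the risk of $\delta^{DS}$ with $N$ degrees of freedom.

**Lemma 4.2**

*(i) If $V\sim\mathrm W_p(N,\Sigma)$, then $\mathrm EL(\delta_{N,0}(V))\le R_N^{DS}(\Sigma)$.*

*(ii) $L(\delta_{N,\theta}(V))\le L(\delta_{N,0}(V))+\theta N$ for every $V$.*

*(iii) $V/(2N)\le\delta_{N,\theta}(V)\le V$. If $\theta>0$, then $\delta_{N,\theta}$ is $1/(\theta N)$-regular.*

(Proof) For (i) we follow the argument of [12]. Put $\omega_i=(H'\Sigma^{-1}H)_{ii}$. Given $\lambda$, the density of $H$ with respect to Haar measure is proportional to $\exp(-\sum\lambda_i\omega_i/2)$. Exchanging columns $i<j$ multiplies it by $\exp\{(\lambda_i-\lambda_j)(\omega_i-\omega_j)/2\}$. Symmetrizing over this exchange shows that $\mathrm E[\omega_i\mid\lambda]$ is nondecreasing in $i$.

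The block property and the arithmetic–geometric mean inequality give $\sum_{i\ge j}(e^{y_i}-e^{\xi_i})\ge0$ for all $j$. Summation by parts shows that replacing $y$ by $\xi$ does not increase the expected trace term of the loss. The determinant is unchanged, since $\sum\xi_i=\sum y_i$. This proves (i).

For (ii), monotonicity gives $\delta_{N,\theta}\le\delta_{N,0}$. The logarithms of their determinants differ by at most $\sum_{j\ge1}\log_+(\theta N/j)\le\theta N$.

For (iii), the vector $\log\lambda$ is already nonincreasing. Monotonicity therefore gives

$$\frac1{2N}\le\frac{e^{\xi_i}}{\lambda_i}\le\frac1{\max(1,\theta N)}.$$

If $i$ and $i+1$ lie in different blocks, then $\xi_i\le y_i$ and $\xi_{i+1}\ge y_{i+1}$. In all cases it follows that

$$0\le\xi_i-\xi_{i+1}\le\log(\lambda_i/\lambda_{i+1}).$$

Hence $\delta_{N,\theta}$ is continuous, and $e^{\xi_i}/\lambda_i$ is nondecreasing in $i$.

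In the eigenbasis of $V$, the derivative multiplies the $(i,j)$ entry of a perturbation, $i<j$, by

$$\frac{e^{\xi_i}-e^{\xi_j}}{\lambda_i-\lambda_j}\in\Big[0,\frac{e^{\xi_j}}{\lambda_j}\Big]\subset\Big[0,\frac1{\theta N}\Big].$$

Its normalized diagonal entries are $(e^{\xi_i}/\lambda_i)\,d\xi_i$, and $|d\xi|\le|d\log\lambda|$ because projection on a convex set is a contraction. This proves regularity. □

Now assume

$$p\le n\le Kp,\qquad p/K\le k\le Kp, \tag{20}$$

and put $N=n+k$. For constants $\alpha,\theta,\tau\in(0,1)$ define

$$V=S+XX',\qquad\widetilde V=(V^{-1}+\tau S^{-1})^{-1},$$

$$\delta_0=\delta_{n,0}(S),\qquad\delta_1=\delta_{n,\theta}(S),\qquad\delta_2=\delta_{N,\theta}(\widetilde V).$$

We have $S/2\le\widetilde V\le S/\tau$ and $\widetilde V\le V$. With $X$ fixed,

$$d\widetilde V[Y]=\widetilde V(V^{-1}YV^{-1}+\tau S^{-1}YS^{-1})\widetilde V,$$

so $\|d\widetilde V[Y]\|_{\widetilde V}\le\|Y\|_V+\|Y\|_S\le2\|Y\|_S$. By Lemma 4.2(iii), both $\delta_1$ and $\delta_2$ are $2/(\tau\theta n)$-regular functions of $S$.

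Use (18), and put $D_1=D\sqrt{1+K}$ with $D$ from Lemma 4.1. If $\Delta>D_1$, let $\delta^{sel}=\delta_0$. Otherwise let $\delta^{sel}$ be whichever of $\delta_1,\delta_2$ has the smaller value of $\mathcal D\delta_j-\log|\delta_j|$, taking $\delta_1$ in a tie. Our estimator is

$$\delta^*=(1-\alpha)\delta^{sel}+\alpha(\delta^{DS}+G). \tag{21}$$

**Proposition 4.1** *Given $K\ge1$ and $\eta>0$, there are $\alpha,\theta,\tau,c_1>0$ and $p_0$ with the following property. If $p\ge p_0$ and (20) holds, then $R(\delta^*)<R(\delta^{DS})$ for all $(M,\Sigma)$, and*

$$R(\delta^*)\le R^{DS}_{n+k}(\Sigma)+\eta p\qquad\text{whenever }\operatorname{rank}M\le c_1p.$$

(Proof) *Dominance.* Let $\chi=\min\{1,(D_1+1-\Delta)_+\}$. Each $x_i$ is 1-Lipschitz in $S$ for the distance $d$, so Lemma 2.1(ii) applies. Put $W=|\operatorname{err}(\delta_1)|+|\operatorname{err}(\delta_2)|$. The Cauchy–Schwarz inequality gives

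$$\mathrm E[\chi W]\le\{\mathrm P(\chi>0)\,\mathrm E[\chi^2W^2]\}^{1/2}\le\frac C{\tau\theta}\,\mathrm P(\chi>0). \tag{22}$$

The loss $L(\delta_j)$ equals $\mathcal D\delta_j-\log|\delta_j|+\operatorname{err}(\delta_j)$ plus a term free of $j$. Hence

$$L(\delta^{sel})\le\min\{L(\delta_1),L(\delta_2)\}+\chi W\qquad\text{on }\{\Delta\le D_1\}. \tag{23}$$

By Lemma 4.2(i) and (ii), for all $(M,\Sigma)$,

$$R(\delta^{sel})\le R(\delta^{DS})+\Big(\theta n+\frac C{\tau\theta}\Big)\mathrm P(\chi>0).$$

On the other hand, (19) and (20) give $\mathrm Eh\ge c_0p\,\mathrm P(\chi>0)$ for all $(M,\Sigma)$, where $c_0>0$ depends only on $K$. The same probability occurs in both bounds. By Theorem 2.1 and convexity of the loss, the condition

$$\theta n+\frac C{\tau\theta}\le\frac{\alpha c_0p}2 \tag{24}$$

therefore implies $R(\delta^*)\le R(\delta^{DS})-\frac\alpha2\mathrm Eh<R(\delta^{DS})$ everywhere.

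*Risk of the pooled estimator.* Suppose $\operatorname{rank}M\le c_1p\le\ell$. Put

$$V_*=S+(X-M)(X-M)'\sim\mathrm W_p(N,\Sigma),\qquad\widetilde V_*=(V_*^{-1}+\tau S^{-1})^{-1}.$$

Let $F(U)=L(\delta_{N,\theta}(U))$. Since $\log|\delta_{N,\theta}(U)|-\log|U|$ is constant, Lemma 4.2(iii) gives

$$|dF[Y]|\le\Big(\frac{\|U\|_\Sigma}{\theta N}+\sqrt p\Big)\|Y\|_U.$$

If $U_1,U_2\le\bar U$, the geodesic between them also stays below $\bar U$. Thus

$$|F(U_1)-F(U_2)|\le\Big(\frac{\|\bar U\|_\Sigma}{\theta N}+\sqrt p\Big)d(U_1,U_2). \tag{25}$$

We apply (25) twice, using $\mathrm E\|V_*\|_\Sigma^2=Np(N+p+1)\le3N^2p$.

First, $\widetilde V^{-1}-\widetilde V_*^{-1}=V^{-1}-V_*^{-1}$ has rank at most $2c_1p$. Both $\widetilde V$ and $\widetilde V_*$ lie between $S/2$ and $S/\tau$. Hence $d(\widetilde V,\widetilde V_*)\le\sqrt{2c_1p}\,\log(2/\tau)$. Taking $\bar U=V_*/\tau$, we get

$$\mathrm E|F(\widetilde V)-F(\widetilde V_*)|\le\frac{C\sqrt{c_1}\log(2/\tau)}{\tau\theta}\,p. \tag{26}$$

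Second, $d(\widetilde V_*,V_*)^2=\sum_i\log^2(1+\tau g_i)$, where $g_1\le\dots\le g_p$ are the eigenvalues of $S^{-1}V_*$. Their distribution does not depend on $\Sigma$, so we bound them with $\Sigma=I_p$. Then $g_i\le\lambda_1(V_*)/\lambda_i(S)$ and $\mathrm E\lambda_1(V_*)\le Cp$. By (17),

$$\mathrm E\lambda_i(S)^{-1/4}\le Cn^{1/4}(n-i+1)^{-1/2},$$

the case $i=1$ following from $i=2$. The Cauchy–Schwarz inequality yields $\mathrm Eg_i^{1/8}\le C\{p/(p-i+1)\}^{1/4}$. As $\log^2(1+u)\le Cu^{1/8}$ for $u\ge0$, we obtain $\mathrm E\,d(\widetilde V_*,V_*)^2\le C\tau^{1/8}p$. Taking $\bar U=V_*$ in (25) gives

$$\mathrm E|F(\widetilde V_*)-F(V_*)|\le C\tau^{1/16}p/\theta. \tag{27}$$

Finally, $\mathrm EF(V_*)\le R_N^{DS}(\Sigma)+\theta N$ by Lemma 4.2(i) and (ii). Together with (26) and (27), this bounds $R(\delta_2)=\mathrm EF(\widetilde V)$.

*Choice of the constants.* Since $S/(2n)\le\delta_0\le S$,

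$$0\le L(\delta_0)\le\operatorname{tr}S\Sigma^{-1}-\log|S\Sigma^{-1}|+p\log(2n).$$

Thus $\mathrm EL(\delta_0)^2\le Cp^4$, and Lemma 4.1 gives $\mathrm E[L(\delta_0)1\{\Delta>D_1\}]\le C$. By (22) and (23), $R(\delta^{sel})\le R(\delta_2)+C/(\tau\theta)$. Convexity gives $R(\delta^*)\le R(\delta^{sel})+\alpha\rho(n)$. Collecting the bounds,

$$R(\delta^*)\le R_N^{DS}(\Sigma)+Cp\Big\{\alpha+\theta+\frac{\tau^{1/16}}\theta+\frac{\sqrt{c_1}\log(2/\tau)}{\tau\theta}+\frac1{\tau\theta p}\Big\},$$

where $C$ depends only on $K$. Choose $\alpha,\theta,\tau,c_1$ sufficiently small, in this order, and then $p_0$ sufficiently large. The remainder is then at most $\eta p$, and both (24) and $c_1p\le\ell$ hold. □

We can now cover all sample sizes.

**Theorem 4.3** *For every $\eta>0$ there are $p_0$ and $c>0$, depending only on $\eta$, with the following property. For all $p\ge p_0$, $n\ge p$ and $k\ge1$, there is an estimator $\hat\delta$ that dominates $\delta^{DS}$ on the whole parameter space, hence is minimax, and satisfies*

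$$\rho(n+k)\le\sup_{\Sigma,\ \operatorname{rank}M\le cp}R(\hat\delta)\le\rho(n+k)+\eta\rho(n).$$

*The lower bound holds for every estimator.*

(Proof) The lower bound is (3). Let $K$ be a large integer, to be chosen in terms of $\eta$.

If $k\le n/K$, take $\hat\delta=\delta^{TR2}$. By (14), its risk is at most $\rho(n)\le\rho(n+k)+CK^{-1/2}\rho(n)$.

If $k>Kn$, retain only $Kn$ columns of $X$. This does not increase the rank of the mean, and by (14) it raises the benchmark $\rho(n+k)$ by at most $C\rho(n)/K$. We may therefore assume $n/K<k\le Kn$.

If $n\ge K^2p$, then $k\ge Kp$. Take $\hat\delta=\delta^{DS}+G$ with $s=p$ and $r=\lfloor p/K\rfloor$. For large $p$ and $\operatorname{rank}M\le p/K$, Theorem 4.1 bounds its risk by $\rho(n+k)+CK^{-1/2}\rho(n)$.

The constants $C$ so far in this proof are absolute. Fix $K$ so that these errors total at most $\eta\rho(n)/2$.

In the remaining case $n<K^2p$, condition (20) holds with $K^3$ in place of $K$, and $\rho(n)\ge p/(8K^2)$. Take $\hat\delta=\delta^*$ from Proposition 4.1, with $\eta/(16K^2)$ in place of $\eta$. Since $R^{DS}_{n+k}(\Sigma)\le\rho(n+k)$, the theorem follows with $c=\min(c_1,1/K)$. □

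The findings of this section are as follows.

- The class of Theorem 2.2 of [8] saves at most the fraction $8/p^2$ of the minimax risk, whatever $k$ is.
- If $k=n$, $p\to\infty$, $p/n\to0$ and $\operatorname{rank}M\le r=o(p)$, the closed form estimator $\delta^{DS}+G$ with $s=p$ saves asymptotically at least one half of the minimax risk at every $\Sigma$.
- For large $p$, requiring dominance over $\delta^{DS}$ everywhere costs an arbitrarily small fraction of $\rho(n)$ in the maximum risk over means of sufficiently small rank, uniformly in $n\ge p$ and $k\ge1$.
- The threshold $p_0$ in Theorem 4.3 has not been evaluated numerically. The dominance results of Sections 2 and 3 hold at every dimension stated there.

## References

[1] P. C. Bellec and C.-H. Zhang, Second-order Stein: SURE for SURE and other applications in high-dimensional inference, *Ann. Statist.* **49** (2021), 1864–1903; arXiv:1811.04121.

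[2] R. Bhatia, *Positive Definite Matrices*, Princeton Univ. Press, 2007.

[3] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. 1, pp. 317–366, North-Holland, 2001.

[4] D. K. Dey and C. Srinivasan, Estimation of a covariance matrix under Stein's loss, *Ann. Statist.* **13** (1985), 1581–1591.

[5] E. J. Green and W. E. Strawderman, A James–Stein type estimator for combining unbiased and possibly biased estimators, *J. Amer. Statist. Assoc.* **86** (1991), 1001–1006.

[6] L. R. Haff, An identity for the Wishart distribution with applications, *J. Multivariate Anal.* **9** (1979), 531–544.

[7] N. Halko, P. G. Martinsson and J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, *SIAM Rev.* **53** (2011), 217–288.

[8] H. Hara, Another class of minimax estimators of a variance covariance matrix in multivariate normal distribution, Technical Report METR 98-08, University of Tokyo, 1998.

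[9] W. James and C. Stein, Estimation with quadratic loss, in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, Vol. 1, pp. 361–379, Univ. of California Press, 1961.

[10] T. Kubokawa and M. S. Srivastava, Estimating the covariance matrix: a new approach, *J. Multivariate Anal.* **86** (2003), 28–47.

[11] W.-L. Loh, Estimating covariance matrices, *Ann. Statist.* **19** (1991), 283–296.

[12] Y. Sheena and A. Takemura, Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss, *J. Multivariate Anal.* **41** (1992), 117–131.

[13] B. K. Sinha and M. Ghosh, Inadmissibility of the best equivariant estimators of the variance-covariance matrix, the precision matrix, and the generalized variance under entropy loss, *Statist. Decisions* **5** (1987), 201–227.

[14] C. Stein, Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean, *Ann. Inst. Statist. Math.* **16** (1964), 155–160.

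[15] C. Stein, Estimation of the mean of a multivariate normal distribution, *Ann. Statist.* **9** (1981), 1135–1151.

[16] A. Takemura, An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population, *Tsukuba J. Math.* **8** (1984), 367–376.

[17] H. Tsukuma and T. Kubokawa, Unified improvements in estimation of a normal covariance matrix in high and low dimensions, *J. Multivariate Anal.* **143** (2016), 233–248.

[18] R. Yuasa and T. Kubokawa, Generalized Bayes estimators with closed forms for the normal mean and covariance matrices, arXiv:2108.06041, 2021.
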